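# The Value of Depth in Regularized ReLU Networks Is Nearly Linear in the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much depth can reduce the weight norm that a ReLU network of unrestricted width needs to fit $n$ samples. For every dataset, in every dimension, the two-layer convex program is within a factor $O(n\log^3 n)$ of the best network of any depth. The exponent is optimal, and it does not improve when two layers are replaced by any fixed number of layers, or even by $o(\log n)$ layers: there are datasets on which a deeper network saves a factor $n^{1-o(1)}$. The upper bound limits the duality gap of standard, non-parallel networks to nearly linear in $n$, uniformly in the depth for scalar outputs. The lower bound gives a polynomial separation between any two consecutive depths for data in the plane. Thus depth saturation, which is known for one-dimensional data, fails at every depth in dimension two.

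## 1. Introduction

Training a sufficiently wide two-layer ReLU network with weight decay is a convex problem (Pilanci & Ergen, 2020). Ergen & Pilanci (2021) carried the duality approach to deep networks. On rank-one or whitened data, they obtained aligned solutions in which the extra layers only pass along features that a shallow network can compute. Their analysis uses parallel branches, and they left duality for standard networks open. Wang et al. (2023) showed that standard deep *linear* networks have a duality gap, whereas suitably regularized parallel networks do not. This leaves a basic question: on arbitrary data, how much better than the two-layer convex program can a standard deep ReLU network be?

Classical depth separations count neurons (Telgarsky, 2016), so they do not apply when the width is free. When the weight norm is measured instead, depth changes the variation norm of a univariate function by at most a constant factor (Nakhleh & Nowak, 2026). In higher dimensions, three layers can be much cheaper than two (Ongie et al., 2020; Parkinson et al., 2024); see also arXiv:2612.20642 for lower bounds on shallow approximation. We know of no published separation in norm at all depths in a fixed dimension. Standard weight decay is also hard to study directly, because its unit ball in function space is not convex (Ongie & Parhi, 2026).

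Upper bounds usually need assumptions on the data. For example, two-layer networks memorize well-dispersed points with total weight about $\sqrt n$ (Bubeck et al., 2020). For arbitrary points, one can project onto a random line, as in the comparison of sliced and ordinary Wasserstein distances by Doss et al. (2023). This bounds the advantage of depth by $O(n^3)$. We show that the correct exponent is one.

### 1.1. Our contributions

- We prove that depth saves at most a factor $O(n\log^3n)$ on any $n$ distinct inputs, for any number of outputs (Theorem 3.1).
- We deduce nearly linear bounds on the duality gap of standard deep ReLU networks (Corollary 3.1).
- We construct datasets on which all networks of depth $o(\log n)$, and their convex relaxations, lose a factor $n^{1-o(1)}$ against a deeper standard network (Theorem 4.1).
- We show that every additional layer can save a polynomial factor already in the plane (Corollary 4.1).

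**Table 1.** Depth under norm regularization.

| Work | Depths | Data | Conclusion |
|---|---|---|---|
| Ergen & Pilanci (2021) | all, parallel | rank-one or whitened | aligned solutions |
| Ongie et al. (2020); Parkinson et al. (2024) | 2 versus 3 | particular functions | separation |
| Nakhleh & Nowak (2026) | all | $d=1$ | constant advantage |
| **This paper** | all | arbitrary | worst-case advantage $n^{1+o(1)}$ |
| **This paper** | $l$ versus $l+1$ | $d=2$ | polynomial separation |

### 1.2. Overview of our results

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $(\cdot)_+$ for the entrywise ReLU. Constants $C,c$ are positive, may change between occurrences, and are absolute unless a dependence is indicated. The data matrix $X\in\mathbb R^{n\times d}$ has distinct rows $x_i$, and the label matrix $Y\in\mathbb R^{n\times K}$ has rows $y_i$. For $K=1$ we write $y$.

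A standard $L$-layer network is given by
$$A_0=X,\qquad A_l=(A_{l-1}W_l+\mathbf 1b_l^T)_+,\qquad f(X)=A_{L-1}W_L+\mathbf 1b_L^T .$$
The widths are arbitrary and the biases are not penalized. Define
$$P_L(Y)=\inf\Big\{\prod_{l=1}^L\|W_l\|_F:\ f(X)=Y\Big\}.$$
By the usual rescaling (Neyshabur et al., 2015), the infimum of the weight decay penalty $\sum_l\|W_l\|_F^2$ over interpolating networks is $L\,P_L(Y)^{2/L}$.

Let $\mathcal U_l\subset\mathbb R^n$ consist of the outputs of scalar $l$-layer networks whose weight matrices all have Frobenius norm at most one. In particular, $\mathcal U_1=\{Xw+b\mathbf 1:|w|\le1\}$. With biases included, the dual problem of Ergen & Pilanci (2021) and Wang et al. (2023) is
$$D_L(Y)=\max_{\Lambda^T\mathbf 1=0}\operatorname{tr}(\Lambda^TY)\quad\text{s.t.}\quad|\Lambda^T(u)_+|\le1\ \ \forall u\in\mathcal U_{L-1}. \tag{1}$$

We also use a relaxation that convexifies every layer. Set
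$$\mathcal V_1=\mathcal U_1,\qquad \mathcal V_{l+1}=\overline{\operatorname{conv}}\{\pm(u)_++b\mathbf 1:\ u\in\mathcal V_l,\ b\in\mathbb R\},$$
and let $V_L(Y)$ be the value of (1) with $\mathcal V_{L-1}$ in place of $\mathcal U_{L-1}$. For $K=1$, the bipolar theorem identifies $V_L$ with the gauge of $\mathcal V_L$. It is a deep variation norm of the kind studied by Barron & Klusowski (2019) and Nakhleh & Nowak (2026).

**Lemma 1.1.** *We have $V_L\le D_L\le P_L$, with equalities for $L=2$. For scalar outputs, $P_{L+1}\le P_L$.*

The largest advantage available beyond depth $l$ is
$$G_l(n)=\sup\frac{P_l(y)}{P_L(y)},$$
where the supremum is over all $L\ge2$, all dimensions, and all datasets with at most $n$ points and nonconstant scalar labels.

**Theorem 1.1.** *For $n\ge3$,*
$$cn\le G_2(n)\le Cn\log^3n.$$
*Moreover, $G_l(n)=n^{1+o(1)}$ as $n\to\infty$ whenever $2\le l=o(\log n)$.*

This follows from Proposition 2.1 and Theorems 3.1 and 4.1. Proofs omitted from the main text are in the Appendix.

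## 2. Warmup: Two versus three layers

A first-layer neuron bends along a hyperplane, whereas a second-layer neuron can bend along a curve. This already produces a linear advantage.

**Proposition 2.1.** *For every $m\ge1$ there is a dataset of $3m$ points in $\mathbb R^2$ with $P_3(y)\le6$ and $P_2(y)\ge m$.*

*Proof.* Let $\delta=1/(4m^2)$. For $t\in\{1/m,\dots,1\}$ and $s\in\{-1,0,1\}$, give the point $(t,t^2+s\delta)$ the label $\delta|s|$.

Let $\phi$ be the piecewise linear interpolant of $t^2$ at $0,1/m,\dots,1$. The function $u(x)=x_2-\phi(x_1)$ has two-layer cost at most $3$ on the data. Since $y=(u)_++(-u)_+$, we get $P_3(y)\le6$.

Let $\lambda$ have entries $(1,-2,1)/(2\delta)$ on each vertical triple. A neuron with $|w|\le1$ contributes at most $1/2$ on a triple whose segment meets its bending line, and zero on other triples. For $t_1<t_2<t_3$, the middle point of the parabola lies $(t_2-t_1)(t_3-t_2)>2\delta$ below the chord. Hence no line meets three segments, and $\lambda$ is feasible in (1) for $L=2$. Its value is $\lambda^Ty=m$. ∎

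## 3. An upper bound for arbitrary data

Consider the quantity
$$S(Y)=\min\big\{\|W\|_F:\ |y_i-y_j|\le|W(x_i-x_j)|\ \ \forall i,j\big\}.$$
Its square is the value of a semidefinite program in $W^TW$, and it does not involve the depth.

**Theorem 3.1.** *For every dataset with $n\ge2$ and every $L\ge2$,*
$$S(Y)\le V_L(Y)\le D_L(Y)\le P_L(Y),\qquad P_2(Y)\le Cn\log^3n\;S(Y).$$

By duality, we must show that a vector which correlates weakly with every neuron also correlates weakly with every Lipschitz function. Gaussian bumps serve as intermediate test functions. Let $k_t(z)=e^{-|z|^2/(2t^2)}$. For an $\mathbb R^K$-valued measure $\lambda=\sum_z\lambda_z\delta_z$, write $\langle\lambda,f\rangle=\sum_z\lambda_z\cdot f(z)$.

**Proposition 3.1.** *Let $n$ exceed an absolute constant, and let $\log n\le p\le n$. Suppose $\lambda$ has total mass zero and at most $n$ atoms in $\mathbb R^p$. Then*
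$$\sup_{\operatorname{Lip}f\le1}\langle\lambda,f\rangle\le Cn\,p^{3/2}\log n\ \sup_{t>0}\,t\|\lambda*k_t\|_\infty .$$

A covering argument would lose a factor exponential in $p$. We instead regard the smoothed measure as the diagonal of an operator and use its rank in place of a volume. A related rank estimate underlies the Schur product inequality of Vybíral (2020).

### 3.1. The duality gap of standard networks

**Corollary 3.1.** *For every dataset with $n\ge2$ and every $L\ge3$,*
$$P_L(y)\le Cn\log^3n\;D_L(y)\quad\text{if }K=1,$$
$$P_L(Y)\le n\,(C\log n)^{L/2+2}\,D_L(Y)\quad\text{for all }K.$$

For comparison, the formulas of Wang et al. (2023) give the ratio $n^{L/2-1}$ for linear networks with $X=Y=I_n$. For ReLU networks with biases, the exponent of $n$ is at most one at every fixed depth.

**Remark 3.1.** For scalar outputs and $L\ge\log n$, the optimal penalty $LP_L^{2/L}$ is within a factor $1+O(\log n/L)$ of the dual bound $LD_L^{2/L}$, uniformly over datasets. The two-layer convex solution followed by width-one layers attains this guarantee. By Proposition 2.1, the order $\log n/L$ is optimal for that construction.

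**Remark 3.2.** Theorem 3.1 can be applied with $Y$ equal to the predictions of any trained network. It therefore covers regularized training with an arbitrary loss: a two-layer network reproduces those predictions with at most $Cn\log^3n$ times the product of norms.

## 4. A matching lower bound for deep networks

One might expect a few nonlinear layers to capture most of the benefit of depth. In the worst case they do not.

**Theorem 4.1.** *Fix $d\ge2$ and $0<\varepsilon<1$.*

*(i) For every $l\ge2$ there is a depth $L=O(dl/\varepsilon^2)$ such that, for all large $n$, some dataset of at most $n$ points in $\mathbb R^d$ satisfies*
$$V_l(y)\ge c_{d,l,\varepsilon}\,n^{1-1/d-\varepsilon}P_L(y)>0 .$$

*(ii) For all large $n$, some dataset of at most $n$ points in $\mathbb R^d$ satisfies*
$$V_l(y)\ge n^{1-1/d-\varepsilon}P_L(y)>0$$
*simultaneously for all $2\le l\le c_{d,\varepsilon}\log n$ and all $L\ge\log n$.*

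The data consist of nested grids, with a new orientation at each scale. One layer folds a grid of $q^d$ clusters onto a single cluster at cost $O(qd)$. The changing orientations prevent one layer from handling many scales at once.

Folding and fractal data were used in separations by network size (Montúfar et al., 2014; Telgarsky, 2016; Malach & Shalev-Shwartz, 2019). To obtain a bound at unrestricted width, we sum local errors of affine approximation across scales, in the spirit of Dorronsoro (1985). We then show that a ReLU increases this seminorm by a factor independent of the number of scales.

**Proposition 4.1.** *Let $d,q\ge2$, $T\ge d$ and $J\ge1$ be integers. Put $H=TJ$ and $N=q^{dH}$. There is a dataset of $3N$ points in $\mathbb R^d$, with two label values, such that for all $l\ge2$,*
$$P_{H+2}(y)\le2(4qd)^H,\qquad V_l(y)\ge\frac{N}{(2q^{d(d-1)})^J\,\alpha^{l-1}},$$
*where $\alpha\le C_{d,T}\,q^{2dT}$.*

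**Remark 4.1.** In Theorem 4.1, the ratio of the largest to the smallest pairwise distance is polynomial in $n$. The proof also applies to classification, since it only needs the predictions on the two classes to be separated by the label gap.

### 4.1. Consecutive depths in the plane

**Corollary 4.1.** *There is an absolute $c>0$ with the following property. For every $l\ge2$ and all sufficiently large $n$, there are at most $n$ points in $\mathbb R^2$ and nonconstant label vectors $y,y'$ with*
$$P_l(y)\ge n^{c/l}P_{l+1}(y),\qquad V_l(y')\ge n^{c/l}V_{l+1}(y').$$

Thus, on planar data, neither weight decay nor the variation norm has a depth beyond which further layers matter only up to a constant.

## 5. Concluding remarks

The worst-case value of depth on $n$ samples is $n^{1+o(1)}$, whether the baseline has two layers or $o(\log n)$ layers. The same estimate controls the duality gap of standard networks on arbitrary data.

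We do not determine the exact order of that duality gap, or whether the logarithms in Theorem 3.1 are needed. It also remains open whether $O(\log n)$ layers always come within $n^{o(1)}$ of the optimum over all depths.

Our results use unpenalized biases, and no finite bound holds if biases are omitted entirely. Indeed, the odd part of a bias-free two-layer network is linear. Such a network cannot match $(x_1-(x_2)_+)_+$ on the six points $\pm e_1,\pm e_2,\pm(e_1+e_2)$.

## A. Appendix

### A.1. Duality and comparison lemmas

**Proof of Lemma 1.1.** For a standard network, let $\nu_{l,j}$ be the $\mathcal V_l$-gauge of the $j$th preactivation in layer $l$. Then
$$|\nu_1|\le\|W_1\|_F,\qquad \nu_{l+1,j}\le\sum_i|(W_{l+1})_{ij}|\,\nu_{l,i}.$$
Cauchy–Schwarz gives $|\nu_{l+1}|\le\|W_{l+1}\|_F|\nu_l|$. Hence $\mathcal U_l\subset\mathcal V_l$ and $V_L\le D_L$.

Next, rescale an interpolating network so that its first $L-2$ weight matrices have unit norm. Let $w_j$ be the columns of $W_{L-1}$ and $a_j$ the rows of $W_L$. Every feasible $\Lambda$ satisfies
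$$\operatorname{tr}(\Lambda^TY)\le\sum_j|w_j||a_j|\le\|W_{L-1}\|_F\|W_L\|_F,$$
so $D_L\le P_L$.

For $L=2$, rescaling each neuron gives $P_2=\inf\sum_j|w_j||a_j|$. This is a seminorm, finite because the inputs are distinct. Its dual ball is the feasible set of (1), so $P_2=D_2=V_2$.

Finally, a scalar output passes unchanged through a width-one layer with unit weight and a large bias, which is subtracted afterwards. ∎

**Lemma A.1.** *Let $M$ be a seminorm on $\mathbb R^n$ with $M(\mathbf 1)=0$, $M(Xw)\le|w|$ and $M((u)_+)\le\alpha M(u)$. Then $M\le\alpha^{l-1}$ on $\mathcal V_l$, and hence $M(y)\le\alpha^{l-1}V_l(y)$.*

*Proof.* Induct on $l$, using that the sublevel sets of $M$ are closed, convex and symmetric. ∎

### A.2. Proofs for the upper bound

**Proof of Proposition 3.1.** Let $Z$ be the support of $\lambda$, and let $\gamma_t$ be the density of $N(0,t^2I_p)$. Normalize the left-hand side to one, and put $B=\sup_t t\|\lambda*k_t\|_\infty$.

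By Kirszbraun's theorem, a map from a subset of $\mathbb R^p$ to $\mathbb R^K$ extends with the same Lipschitz constant. This gives the following cutoff estimate. If $Z'\subset Z$ has distance at least $r$ from $Z\setminus Z'$, and $g$ is $a$-Lipschitz on $Z'$ with $|g|\le ar$ there, then
$$|\langle\lambda,g\mathbf 1_{Z'}\rangle|\le a. \tag{2}$$

*Step 1: Counting the relevant scales.* Let $m(s)$ be the number of components of the graph on $Z$ that joins points at distance at most $s$. For $r\in2^{\mathbb Z}$, call the components at threshold $rn^{-20}$ *cells*. Each cell has diameter at most $rn^{-19}$. Call a cell *isolated* if it is also a component at threshold $20r$.

Let $Z_r$ be the union of the nonisolated cells, $N_r$ their number, and $\lambda_r$ the restriction of $\lambda$ to $Z_r$. Then $Z_r$ has distance greater than $20r$ from its complement in $Z$, and
$$N_r\le2\big(m(rn^{-20})-m(20r)\big).$$
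The function $m$ has fewer than $n$ unit drops, and each is counted for $O(\log n)$ dyadic values of $r$. Therefore
$$\sum_rN_r\le Cn\log n. \tag{3}$$

*Step 2: Decomposing a Lipschitz function.* Put $h_r=r/(20\sqrt p)$. We claim that
$$\tfrac12\le10\sum_{r:N_r>0}r\,\|\lambda_r*\gamma_{h_r}\|_1. \tag{4}$$

Take a $1$-Lipschitz $f:\mathbb R^p\to\mathbb R^K$ with $\langle\lambda,f\rangle=1$. Choose maximal $r$-separated sets $\mathcal N_r\subset Z$ with $\mathcal N_{2r}\subset\mathcal N_r$. If $\operatorname{dist}(w,\mathcal N_r)\le3r$, let $f_r(w)$ be the value of $f$ at a nearest point of $\mathcal N_r$. Otherwise let $f_r(w)=f(w)$. Thus $|f_r-f|\le3r$.

Set $F_r=f_r*\gamma_{h_r}$. Then
$$F_r-F_{2r}=\phi_r*\gamma_{h_r},\qquad \phi_r=f_r-f_{2r}*\gamma_{\sqrt3h_r},$$
and $|\phi_r|\le9r+\sqrt{3p}\,h_r\le10r$. The contribution of $Z_r$ to $\langle\lambda,F_r-F_{2r}\rangle$ is therefore at most $10r\|\lambda_r*\gamma_{h_r}\|_1$.

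Now let $E$ be an isolated cell. It contains exactly one point $z_E$ of $\mathcal N_{2r}$, which is also its only point of $\mathcal N_r$. Both $f_r-f(z_E)$ and $f_{2r}-f(z_E)$ vanish on the ball of radius $3r$ about $z_E$. Everywhere, they are bounded by $6r+|w-z_E|$.

On the ball of radius $r$ about $z_E$, the functions $F_r-f(z_E)$ and $F_{2r}-f(z_E)$ consequently have size and derivative at most
$$\mathbb E\big[(7r+|\xi|)\mathbf 1_{|\xi|>2r}\big]\le rn^{-10},\qquad \mathbb E\Big[(7r+|\xi|)\frac{|\xi|}{\sigma^2}\mathbf 1_{|\xi|>2r}\Big]\le n^{-10},$$
where $\xi\sim N(0,\sigma^2I_p)$ and $\sigma\in\{h_r,2h_r\}$. These bounds follow from Cauchy–Schwarz, $\mathbb P(|\xi|>2r)\le e^{-180p}$ and $p\ge\log n$. By (2),
$$\big|\langle\lambda,(F_{r'}-f(z_E))\mathbf 1_E\rangle\big|\le n^{-10},\qquad r'\in\{r,2r\}. \tag{5}$$

Telescope $F_r-F_{2r}$ from a scale at which all cells are isolated singletons to a scale at which there is one cell. By (5) and the zero total mass of $\lambda$, the sum pairs with $\lambda$ to give $1+O(n^{-9})$.

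At each scale with $N_r>0$, the isolated cells contribute $O(n^{-9})$. Along a run of consecutive scales with $N_r=0$, neither the cells nor the points $z_E$ change. The whole run therefore contributes $O(n^{-9})$, by applying (5) at its two ends. There are $O(n\log n)$ such scales and runs by (3). This proves (4).

*Step 3: A rank estimate.* Fix $r$ with $N_r>0$. Write $\mu=\lambda_r$ and
$$a(t)=t\|\mu*\gamma_t\|_1.$$
If $|\phi|\le1$, then $t\,\phi*\gamma_t$ is $1$-Lipschitz and bounded by $t$. Hence (2) gives $a(t)\le1$ for $t\le r$.

Let $rn^{-10}\le t\le h_r$. Define unit vectors $\psi_z=\sqrt{\gamma_t(\cdot-z)}$ in $L^2(\mathbb R^p)$. They satisfy
$$\langle\psi_z,\psi_{z'}\rangle=e^{-|z-z'|^2/(8t^2)},\qquad\|\psi_z-\psi_{z'}\|\le\frac{|z-z'|}{2t}.$$
Choose one point in each cell of $Z_r$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding $\psi_z$, and let $Q=I-\Pi$. Then $\Pi$ has rank at most $N_r$, and $\|Q\psi_z\|\le n^{-9}$ for all $z\in Z_r$.

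Choose $\phi:\mathbb R^p\to\mathbb R^K$ with $|\phi|\le1$ and $\phi\cdot(\mu*\gamma_t)=|\mu*\gamma_t|$. For $j\le K$, let $M_j$ be multiplication by $\phi_j$, and let $\Gamma_j=\sum_z\mu_{z,j}\,\psi_z\otimes\psi_z$. Then
$$\|\mu*\gamma_t\|_1=\sum_j\operatorname{tr}\big((M_j-QM_jQ)\Gamma_j\big)+\langle\mu,e\rangle,\qquad e(z)=\int\phi\,(Q\psi_z)^2 .$$
On $Z_r$ we have $|e|\le n^{-18}$ and $|e(z)-e(z')|\le n^{-9}|z-z'|/t$. Thus $t|\langle\mu,e\rangle|\le n^{-9}$ by (2).

Since $\sum_jM_j^2\preceq I$, the Hilbert–Schmidt norms satisfy
$$\sum_j\|M_j-QM_jQ\|_{HS}^2\le2\sum_j\|M_j\Pi\|_{HS}^2\le2N_r.$$
Cauchy–Schwarz now gives
$$a(t)\le t\sqrt{2N_r\mathcal E}+n^{-9},\qquad \mathcal E=\sum_j\|\Gamma_j\|_{HS}^2=\sum_{z,z'}\mu_z\cdot\mu_{z'}\,k_{\sqrt2t}(z-z'). \tag{6}$$

*Step 4: Closing the estimate.* Put $s=t/\sqrt p$ and $t'=\sqrt{2t^2-s^2}$. Gaussian convolution gives
$$k_{t'}*\gamma_s=\Big(1-\frac1{2p}\Big)^{p/2}k_{\sqrt2t},$$
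and the prefactor is at least $3/4$. Hence
$$\mathcal E\le\tfrac43\|\mu*\gamma_s\|_1\,\|\mu*k_{t'}\|_\infty .$$

Every $w\in\mathbb R^p$ is at distance at least $10r$ from $Z_r$ or from $Z\setminus Z_r$. On that set, $t'k_{t'}(\cdot-w)$ is $n^{-30}$-Lipschitz and bounded by $rn^{-30}$, because its radial profile satisfies these bounds beyond radius $10r$. In either case, (2) gives
$$t'\|\mu*k_{t'}\|_\infty\le B':=B+n^{-30}.$$
Substituting into (6) and using $t'\ge t$,
$$a(t)\le\sqrt{3N_r\sqrt p\,B'\,a(t/\sqrt p)}+n^{-9}\le N_rpB'+\frac{a(t/\sqrt p)}{\sqrt p}+n^{-9}.$$

Iterate from $t=h_r$ until $t<rn^{-10}$. The remaining term has coefficient at most $20\sqrt p\,n^{-10}$, and $a\le1$. Therefore
$$a(h_r)\le2N_rpB'+O(n^{-9}).$$
Insert this into (4) and use (3). We obtain $\frac12\le Cn\,p^{3/2}\log n\cdot B+O(n^{-7})$, as required. ∎

**Lemma A.2.** *Let $p\ge2$ and $W\in\mathbb R^{p\times d}$. Let $\Lambda$ be feasible in (1) for $L=2$, with rows $\Lambda_i$, and put $\lambda=\sum_i\Lambda_i\delta_{Wx_i}$. Then*
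$$\sup_tt\|\lambda*k_t\|_\infty\le C\sqrt p\,\|W\|_F.$$

*Proof.* Write a standard Gaussian vector as $R\theta$, with $\theta$ uniform on the unit sphere. Then $k_1(z)=\mathbb E_\theta\,\chi(\theta\cdot z)$, where $\chi(s)=\mathbb E\cos(Rs)$.

Let $\rho$ be the chi density with $p+2$ degrees of freedom. We have
$$\chi''(s)=-p\int\rho(r)\cos(rs)\,dr.$$
A direct computation gives $\int(\rho')^2/\rho=2+1/p\le3$. Consequently $\|\rho\|_\infty\le\|\rho'\|_1\le\sqrt3$, and both $\|\rho\|_2$ and $\|\rho'\|_2$ are bounded by absolute constants. Cauchy–Schwarz with weight $1+s^2$ and Plancherel's theorem give $\|\chi''\|_1\le Cp$.

Since $\chi'$ vanishes at infinity,
$$\chi(s)-\chi(0)=\int\big[(s-b)_+-(-b)_+\big]\chi''(b)\,db .$$
Feasibility of $\Lambda$ therefore implies, for every $w$ and $t$,
$$t\Big|\sum_i\Lambda_i\,\chi\big(\theta\cdot(Wx_i-w)/t\big)\Big|\le Cp\,|W^T\theta|.$$
Average over $\theta$ and use $\mathbb E|W^T\theta|\le\|W\|_F/\sqrt p$. ∎

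**Proof of Theorem 3.1.** The function $S$ is a seminorm. Indeed, suppose $W,W'$ are feasible for $Y,Y'$, with Frobenius norms $s,s'>0$. Stack $\sqrt{(s+s')/s}\,W$ and $\sqrt{(s+s')/s'}\,W'$. By Cauchy–Schwarz the result is feasible for $Y+Y'$, and its norm is $s+s'$.

For scalar outputs, $S$ satisfies Lemma A.1 with $\alpha=1$. Thus $S((u)_+a^T+\mathbf 1b^T)\le1$ for $u\in\mathcal V_{L-1}$ and $|a|\le1$. By the bipolar theorem, $V_L$ is the gauge of the closed convex hull of these matrices. This proves $S\le V_L$.

For the remaining inequality, we may enlarge $n$ to exceed an absolute constant. Let $W_0$ attain $S(Y)$. Take $p=\lceil C\log n\rceil$ and a matrix $G$ with $p$ rows and independent $N(0,1/p)$ entries. With probability at least $0.9$, $G$ shortens none of the vectors $W_0(x_i-x_j)$ by more than a factor two (Johnson & Lindenstrauss, 1984). With probability at least $3/4$, Markov's inequality gives $\|GW_0\|_F\le2S(Y)$.

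Hence some $W=2GW_0$ satisfies
$$\|W\|_F\le4S(Y),\qquad|y_i-y_j|\le|Wx_i-Wx_j|. \tag{7}$$
The labels are a $1$-Lipschitz function of the points $Wx_i$. Lemma 1.1, Proposition 3.1 and Lemma A.2 give
$$P_2(Y)=D_2(Y)\le Cn\,p^2\log n\,\|W\|_F\le Cn\log^3n\;S(Y). \tag{8}$$
∎

**Proof of Corollary 3.1.** For $K=1$, use $P_L\le P_2$ and Theorem 3.1.

For general $K$, let the first layer compute $z_i=Wx_i$, with $W$ as in (7). Follow it by $L-3$ identity layers of width $p$, using biases large enough that all these ReLUs act linearly on the data. Apply the first inequality of (8) to the distinct inputs among the $z_i$, with the matrix $I_p$. It supplies the last two layers at cost $Cnp^{5/2}\log n$. The total product of norms is at most $Cn\,p^{L/2+1}\log n\;S(Y)$, and $S(Y)\le D_L(Y)$. ∎

### A.3. Proofs for the lower bound

**Proof of Proposition 4.1.**

*Step 1: The orientations.* Let $\mathcal Q=\{0,\dots,q-1\}^d$. Let $\mathcal D$ be the set of unit directions of nonzero differences of its points, so that $|\mathcal D|\le(2q)^d$.

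There are orthogonal matrices $R_1,\dots,R_T$ and a number $\eta=c_{d,T}q^{-d^2}\le1$ with the following property:

> **(G)** For each unit vector $g$, at most $d-1$ indices $k\le T$ admit a $v\in\mathcal D$ with $|g\cdot R_kv|<\eta$.

To see this, choose the matrices independently and uniformly. For distinct $k_1,\dots,k_d$ and any $v_1,\dots,v_d\in\mathcal D$, the vectors $R_{k_i}v_i$ are independent and uniform on the sphere. The probability that one lies within distance $s$ of the span of the others is at most $C_ds$.

A union bound over at most $(T(2q)^d)^d$ tuples excludes all these events, with positive probability, for some $s=c_{d,T}q^{-d^2}$. Each tuple then has a dual basis whose vectors have norm at most $1/s$. Expanding $g$ in that basis gives $\max_i|g\cdot R_{k_i}v_i|\ge s/d$. Take $\eta=s/d$, and extend the matrices periodically by $R_{k+T}=R_k$.

*Step 2: The data.* Set $\delta=\eta/(16q\sqrt d)$. The inputs and labels are
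$$x=\sum_{k=1}^H\delta^kR_kp_k+\delta^{H+1}s\,e_1,\qquad y=\delta^{H+1}|s|,$$
where $p_k\in\mathcal Q$ and $s\in\{-1,0,1\}$.

To a prefix $(p_1,\dots,p_k)$, with $0\le k\le H$, attach the *level-$k$ ball* with center $\sum_{i\le k}\delta^iR_ip_i$ and radius
$$r_k=\eta\delta^k/8=2q\sqrt d\,\delta^{k+1}.$$
Each ball contains its children, and distinct children are disjoint. Each of the $N$ level-$H$ balls contains one triple of data points.

*Step 3: A deep interpolant.* The function
$$\omega(t)=-\tfrac14+(t+\tfrac14)_+-2\sum_{j=0}^{q-2}\Big[(t-j-\tfrac14)_+-(t-j-\tfrac34)_+\Big]$$
equals $t-j$ whenever $|t-j|\le1/4$ and $j\in\{0,\dots,q-1\}$. Applying it entrywise, define
$$\Phi_k(x)=\delta^kR_k\,\omega(\delta^{-k}R_k^Tx).$$
This is a two-layer network with $\sum_j|w_j||a_j|\le4qd$. After rescaling its neurons, its product of Frobenius norms is at most $4qd$.

Once the first $k-1$ summands of an input have been removed, $\Phi_k$ removes the $k$th, because the later summands have total norm at most $r_k\le\delta^k/4$. Hence
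$$y=\big|e_1\cdot(\Phi_H\circ\dots\circ\Phi_1)(x)\big|. \tag{9}$$
Merging adjacent affine maps and using submultiplicativity of the Frobenius norm gives $P_{H+2}(y)\le2(4qd)^H$.

*Step 4: A nearly affine function vanishes in few balls.* For a Lipschitz function $u:\mathbb R^d\to\mathbb R$ and a ball $E$, define
$$\kappa_E(u)=\min_{g\in\mathbb R^d}\operatorname{Lip}\big(u(x)-g\cdot x;\,E\big),$$
$$\zeta_E(u)=\operatorname{Lip}(u;E)\cdot\mathbf 1\{u\text{ has a zero in }E\}.$$
The first quantity is a seminorm. If $u$ has no zero in $E$, then $(u)_+$ equals either $u$ or $0$ throughout $E$. Otherwise $\kappa_E((u)_+)\le\operatorname{Lip}(u;E)$. Therefore
$$\kappa_E((u)_+)\le\kappa_E(u)+\zeta_E(u). \tag{10}$$

Put $F=q^{d(d-1)}$ and $\alpha_0=8q^{dT}/\eta$. We claim that
$$\sum_{E'}\zeta_{E'}(u)\le F\zeta_E(u)+\alpha_0\kappa_E(u), \tag{11}$$
where $E'$ ranges over the $q^{dT}$ descendants of $E$ that lie $T$ levels below it.

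Let $\ell=\operatorname{Lip}(u;E)$. If $\kappa_E(u)\ge\eta\ell/8$, the left side is at most $q^{dT}\ell\le\alpha_0\kappa_E(u)$. Otherwise, the minimizing vector $g$ satisfies $|g|\ge7\ell/8>0$ and $\kappa_E(u)\le\eta|g|/7$.

Suppose $u$ has zeros $x,x'$ in two different level-$k$ children of one ball inside $E$. Write $x-x'=v+e$, where $v=\delta^kR_k(p-p')$ is the difference of their centers. Then $|e|\le2r_k\le\eta|v|/4$, so
$$|g\cdot v|\le\kappa_E(u)|v+e|+|g||e|\le\Big(\frac5{28}+\frac14\Big)\eta|g||v|<\eta|g||v|.$$
By (G), this can happen at no more than $d-1$ of the $T$ levels. The tree of balls containing zeros branches only at those levels, so it has at most $(q^d)^{d-1}=F$ leaves. This proves (11).

*Step 5: A seminorm controlled under ReLU.* For $0\le j\le J$, let $\kappa_j(u)$ and $\zeta_j(u)$ be the sums of $\kappa_E(u)$ and $\zeta_E(u)$ over all balls at level $jT$. Define
$$M(u)=\operatorname{Lip}(u)+\sum_{j=0}^J(2F)^{-j}\kappa_j(u),\qquad\zeta(u)=\sum_{j=0}^J(2F)^{-j}\zeta_j(u).$$
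By (11), $\zeta_{j+1}\le F\zeta_j+\alpha_0\kappa_j$. Summing with these weights gives
$$\zeta(u)\le\operatorname{Lip}(u)+\tfrac12\zeta(u)+\frac{\alpha_0}{2F}\sum_j(2F)^{-j}\kappa_j(u).$$
Thus $\zeta(u)\le\alpha_0M(u)$. Together with (10), this yields
$$M((u)_+)\le\alpha M(u),\qquad\alpha=1+\alpha_0\le C_{d,T}\,q^{2dT}.$$
Also, $M(w\cdot x+b)=|w|$.

Assign to each label vector the infimum of $M$ over its Lipschitz interpolants. This defines a seminorm that satisfies Lemma A.1.

Any interpolant of our labels has secant slopes $-1$ and $+1$ along $e_1$ in every level-$H$ ball. Thus $\kappa_E\ge1$ on all $N$ of these balls, and $M\ge N(2F)^{-J}$. Lemma A.1 gives the stated bound on $V_l(y)$. ∎

**Proof of Theorem 4.1.** Proposition 4.1 gives
$$\frac{V_l(y)}{P_{H+2}(y)}\ge\tfrac12\,N^{1-1/d-(d-1)/T}\,(8d)^{-H}\,\alpha^{1-l}. \tag{12}$$

For (i), fix $T=\lceil2d/\varepsilon\rceil$ and $J=\lceil4l/\varepsilon\rceil$, and take the largest $q$ with $3N\le n$. Then $H$ is constant, $N$ is comparable to $n$, and
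$$\alpha^{l-1}\le C_{d,T}^{\,l}N^{2l/J}\le C_{d,T}^{\,l}N^{\varepsilon/2}.$$
The claim follows from (12) with $L=H+2$.

For (ii), fix $T=\lceil4d/\varepsilon\rceil$ and an integer $q\ge2$ with $q^{d\varepsilon/4}\ge8d$. Take the largest $J$ with $3N\le n$. Again $N$ is comparable to $n$, and $(8d)^H\le N^{\varepsilon/4}$. Now $\alpha$ is constant, so $\alpha^l\le N^{\varepsilon/4}$ whenever $l\le c_{d,\varepsilon}\log n$.

For large $n$, the right side of (12) therefore exceeds $n^{1-1/d-\varepsilon}$. Since $q^d\ge4$, we also have $H+2\le\log n$. Monotonicity of $P_L$ finishes the proof. ∎

**Proof of Corollary 4.1.** Take $d=2$, $T=8$ and $J=16l$, so that $H=128l$ and $N=q^{2H}$. Choose the largest $q$ with $3N\le n$. Proposition 4.1 gives labels $y_0$ with
$$P_l(y_0)\ge V_l(y_0)\ge c_lN^{3/4}=c_lq^{3H/2}.$$

Let $\mathcal R$ stand for either $P$ or $V$. Let $\rho$ be the supremum of $\mathcal R_l/\mathcal R_{l+1}$ over nonconstant labels on this point set.

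Suppose $\mathcal R_l(u_1),\mathcal R_l(u_2)\le s$, and let $\Phi$ be a scalar two-layer network on $\mathbb R^2$ of cost at most $8q$. Then
$$\mathcal R_{l+1}(\Phi(u_1,u_2))\le C_lqs.$$
For $V$, this follows from the definition of $\mathcal V_{l+1}$. For $P$, balance the layer norms of networks computing $u_1$ and $u_2$, and place them side by side. Their joint product of norms is at most $2^{l/2}s$, up to an arbitrarily small error, and we compose with $\Phi$.

It follows that $\mathcal R_l(\Phi(u_1,u_2))\le C_lq\rho s$. The input coordinates have $\mathcal R_l\le1$. Applying this bound to the $H+1$ stages of (9) gives
$$c_lq^{3H/2}\le\mathcal R_l(y_0)\le(C_lq\rho)^{H+1}.$$
Hence $\rho\ge c_lq^{1/3}\ge c_ln^{1/(768l)}$. This proves the corollary with, for example, $c=1/1000$. ∎

**Proof of Theorem 1.1.** For every $l,L\ge2$, Lemma 1.1 and Theorem 3.1 give $P_l\le P_2\le Cn\log^3n\,P_L$. Proposition 2.1 gives $G_2(n)\ge\lfloor n/3\rfloor/6$.

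If $l=o(\log n)$, Theorem 4.1(ii) gives $G_l(n)\ge n^{1-1/d-\varepsilon}$ for all large $n$, for every fixed $d$ and $\varepsilon$. Letting $d\to\infty$ and $\varepsilon\to0$ completes the proof. ∎
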